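\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}

\title{Damped tit-for-tat: guaranteed growth\\ and the effect of volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the damped tit-for-tat dynamic in markets with linear production. Br\^anzei proved that the fortune of a player, summed over two consecutive rounds, grows at least at the rate of the player's best cycle of length at most two. She conjectured that this is the exact rate and that it holds for the last iterate.

For every market and all update speeds, we determine the largest two-round rate that a player is guaranteed from every non-degenerate start. The rates solve an explicit fixed point equation and can exceed the conjectured ones already with two players. They are also the exact last-iterate rates from every non-degenerate start if all players are damped and two conditions on the graph hold, as they do for two players and for common values.

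In general the conjecture fails in both directions. Using two different speeds and suitable starts, we construct a market in which every fortune grows exponentially although all cycles of length at most two are lossy, and a market in which a player on a profitable two-cycle sees its fortune vanish along the even rounds.
\end{abstract}

\section{Introduction}

Tit-for-tat is a way of running a production economy without money. Each player makes one good out of the goods it receives, and hands out the result in proportion to what each supplier contributed. In the damped version, a player moves only part of the way from its old shares to these proportional shares.

Br\^anzei~\cite{B} solved the undamped dynamic for linear production. The fortune of player $i$ is $\Theta(\mu_i^t)$, where $\mu_i$ is the best geometric mean of a cycle of length at most two through $i$. For the damped dynamic she proved the lower bound $\Omega(\mu_i^t)$ on the sum of two consecutive fortunes \cite[Theorem 2]{B}, and conjectured that the fortune is again $\Theta(\mu_i^t)$ \cite[Conjecture 1]{B}.

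Damping turns out to create two further sources of growth. The first is inertia. A rich player who adjusts slowly keeps supplying its poorer partners, and they pass part of the benefit on. We compute this effect exactly, which gives the best possible version of the lower bound in every market.

The second source is volatility. A damped player's shares are an average over past rounds, so the amount it returns to a partner depends on how its own fortune has moved in the meantime. Persistent oscillations can therefore increase growth. We give conditions under which this effect contributes only a constant factor. We also construct markets in which oscillations sustain themselves and let the players profit from long cycles.

\paragraph{Roadmap to the paper.} Section~\ref{sec:model} gives the model and the results, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:guaranteed} determines the guaranteed rates, Section~\ref{sec:exact} proves matching upper bounds under the conditions just mentioned, and Section~\ref{sec:volatile} constructs the volatile markets. Section~\ref{sec:discussion} lists open questions. Three lemmas are proved in Appendix~\ref{app}.

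\section{Model and Results}\label{sec:model}

The players are $[n]=\{1,\dots,n\}$. Player $i$ turns one unit of good $j$ into $v_{i,j}\ge0$ units of good $i$. It has a \emph{speed} $\epsilon_i\in(0,1]$, and we write $\delta_i=1-\epsilon_i$.

\begin{definition}[Damped tit-for-tat dynamic \cite{B}]
At time $t$, player $i$ holds a fortune of $x_i(t)$ units of good $i$ and gives the fraction $y_{i,j}(t)$ to player $j$, where $\sum_jy_{i,j}(t)=1$. Then
\[
x_i(t+1)=\sum_{j=1}^n v_{i,j}\,y_{j,i}(t)\,x_j(t),\qquad
y_{i,j}(t+1)=\epsilon_i\,\frac{v_{i,j}\,y_{j,i}(t)\,x_j(t)}{x_i(t+1)}+\delta_i\,y_{i,j}(t).
\]
\end{definition}

\paragraph{Initial conditions.} Let $q_{i,j}=v_{i,j}v_{j,i}$. Players $i$ and $j$, possibly equal, are \emph{partners} if $q_{i,j}>0$; we then write $i\sim j$. As in \cite{B}, we assume throughout that every player has a partner. An initial configuration is \emph{non-degenerate} if all $x_i(0)$ are positive and $y_{i,j}(0)>0$ exactly when $v_{i,j}>0$.

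\paragraph{Notation.} The rate in \cite{B} is $\mu_i=\max_j\sqrt{q_{i,j}}$. We write $f\lesssim g$ for $f\in O(g)$ and $f\asymp g$ for $f\in\Theta(g)$. Constants may depend on the market, the speeds and the initial configuration.

\paragraph{Guaranteed growth.} Define the \emph{rates} $\rho_1,\dots,\rho_n>0$ by
\begin{equation}\label{eq:rho}
\rho_i=\max_{j\sim i}\ \frac{\delta_j\rho_j+\sqrt{\delta_j^2\rho_j^2+4\epsilon_jq_{i,j}}}{2}\qquad\forall i\in[n].
\end{equation}
The right-hand side is a contraction of $[0,\infty)^n$ in the maximum norm, with constant $\max_j\delta_j<1$, so there is exactly one solution. An ordered pair $(i,j)$ of partners is \emph{tight} if $j$ attains the maximum in \eqref{eq:rho}.

\begin{theorem}\label{thm:main}
Consider any market and any speeds in $(0,1]$.
\begin{enumerate}
\item[(a)] From every non-degenerate initial configuration, every player $i$ satisfies
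\[
\sqrt{x_i(t)\,x_i(t+1)}\in\Omega(\rho_i^t).
\]
\item[(b)] From some non-degenerate initial configuration, $x_i(t)/\rho_i^t$ converges to a positive limit for all $i$ simultaneously.
\end{enumerate}
\end{theorem}

We always have $\rho_i\ge\mu_i$, so part (a) implies \cite[Theorem 2]{B}, and part (b) shows that the rate cannot be raised further in any market. The inequality $\rho_i\geq\mu_i$ is strict whenever a best partner of $i$ is damped and itself has a better partner (Lemma~\ref{lem:rates}). The conjecture then fails from every non-degenerate start. For example, let $\vec v=[[1/8,4],[1/8,4]]$ and $\epsilon_1=\epsilon_2=1/2$. The conjecture predicts that player~1 decays at rate $\mu_1=1/\sqrt2$, whereas $\rho_1=1+\sqrt5/2>2$.

\paragraph{Exact growth.} Our upper bound needs two conditions. The first limits the value of long cycles:
\begin{equation}\label{eq:C}
(v_{i_1,i_2}v_{i_2,i_3}\cdots v_{i_k,i_1})^{1/k}\le\max_\ell\rho_{i_\ell}\quad\text{for every cycle } i_1\sim\dots\sim i_k\sim i_1.\tag{C}
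\end{equation}
Since $\rho_i\ge\mu_i$, it holds whenever each cycle of partners has the same product in both directions. Examples are symmetric matrices $\vec v$, forests with self loops, and common values $v_{i,j}=\nu_j$.

The second condition excludes oscillations of period two. Join $i$ and $j$ by an edge, allowing loops, if $\rho_i=\rho_j=\sqrt{q_{i,j}}$. Call the components of this graph \emph{teams}; all members of a team have the same rate. A team is \emph{periodic} if it is bipartite (in particular, loopless) and no member $i$ has a tight pair $(i,j)$ with $\rho_j>\rho_i$.

\begin{theorem}\label{thm:exact}
Suppose all speeds are less than $1$ and \eqref{eq:C} holds. Consider any non-degenerate initial configuration and any player $i$.
\begin{enumerate}
\item[(a)] If no periodic team has rate greater than $\rho_i$, then $x_i(t)\in\Theta(\rho_i^t)$.
\item[(b)] If no periodic team has rate at least $\rho_i$, then $x_i(t)/\rho_i^t$ converges to a positive limit. Each $y_{i,j}(t)$ also converges, and its limit is positive exactly when $(i,j)$ is tight.
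\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Suppose all speeds are less than $1$, and either $n=2$ or $v_{i,j}=\nu_j>0$ for all $i,j$. Then $x_i(t)\in\Theta(\rho_i^t)$ for every player and every non-degenerate initial configuration.
\end{corollary}

\paragraph{Volatile markets.} Neither condition can be dropped from Theorem~\ref{thm:exact}(a). For periodic teams, this is shown by a three-player example (Proposition~\ref{prop:three}). Without \eqref{eq:C}, even the economy as a whole can outgrow its best short cycle.

\begin{theorem}\label{thm:volatile}
For each statement below, there are a market, speeds taking two values in $(0,1)$, and a non-degenerate initial configuration for which the statement holds.
\begin{enumerate}
\item[(a)] We have $v_{i,j}v_{j,i}<1$ for all $i,j$, and yet for some $\lambda>1$ every player has $x_i(t)\in\Theta(\lambda^t)$.
\item[(b)] Some player $i$ has $\mu_i>1$, and yet $x_i(2t)\to0$ exponentially fast.
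\end{enumerate}
\end{theorem}

By part (b), the two consecutive rounds in Theorem~\ref{thm:main}(a) and in \cite[Theorem 2]{B} cannot be replaced by the last iterate.

\section{Related Work}\label{sec:related}

The closest work is \cite{B}, which introduced the damped dynamic in production markets. We know of no later improvement of its bounds. Its proof applies the weighted AM--GM inequality to a product of fortunes and fractions on a two-cycle. Our potential in Lemma~\ref{lem:potential} builds on that idea, and for partners of equal rate it is essentially the function of \cite{B}. The new feature is that one exponent depends on the ratio of the two rates.

Wu and Zhang~\cite{WZ} proved that tit-for-tat converges to market equilibria in exchange markets with common values. Br\^anzei, Devanur and Rabani~\cite{BDR} showed that it can cycle for general values. For production markets with money, Br\^anzei, Mehta and Nisan~\cite{BMN} showed that proportional response attains the rate of the best cycle of any length, and that well-connected players outside that cycle can grow too. From their paper we borrow the observation that a product potential, together with an upper bound on the fortunes, keeps the shares away from zero.

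Growth caused by fluctuations is known in ecology. A population spread over unfavorable patches can grow when the environment varies in time~\cite{JY,K}. There the fluctuations are imposed from outside, while in Theorem~\ref{thm:volatile} the market is fixed and the players generate them.

We also use two classical techniques: the Lyapunov--Perron method (see \cite{Co}) for Theorem~\ref{thm:main}(b), and the rescaling by the amplitude that is standard in bifurcation theory (see \cite{CR}) for Theorem~\ref{thm:volatile}. Both arguments are given in full.

\section{The Guaranteed Rate of Growth}\label{sec:guaranteed}

Fix a non-degenerate start. If $v_{i,j}=0$, then $y_{i,j}(t)=0$ for all $t$. So non-partners contribute nothing to each other's production, and $y_{i,j}(t+1)=\delta_iy_{i,j}(t)$ for $i\not\sim j$. By induction, the fortunes and the fractions between partners stay positive. Define
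\[
z_{i,j}(t)=y_{i,j}(t)x_i(t),\qquad g_i(t)=\frac{x_i(t+1)}{x_i(t)},\qquad r_{i,j}(t)=\frac{v_{i,j}z_{j,i}(t)}{z_{i,j}(t)}\quad(i\sim j).
\]
When the time is omitted, it is $t$. We have $g_i=\sum_{j\sim i}y_{i,j}r_{i,j}$ and $r_{i,j}r_{j,i}=q_{i,j}$. For partners, the update reads
\begin{equation}\label{eq:z}
z_{i,j}(t+1)=\epsilon_iv_{i,j}z_{j,i}+\delta_ig_iz_{i,j},\qquad\text{or}\qquad
\frac{y_{i,j}(t+1)}{y_{i,j}(t)}=\epsilon_i\frac{r_{i,j}}{g_i}+\delta_i .
\end{equation}
If $g_i=\rho_i$ and $g_j=\rho_j$, then the vector $(z_{i,j},z_{j,i})$ is multiplied by
\[
M_{i,j}=\begin{pmatrix}\delta_i\rho_i&\epsilon_iv_{i,j}\\ \epsilon_jv_{j,i}&\delta_j\rho_j\end{pmatrix}.
\]
Let $\lambda_{i,j}=\lambda_{j,i}$ be the Perron root of this matrix.

\begin{lemma}\label{lem:rates}
Let $i\sim j$.
\begin{enumerate}
\item[(a)] We have $\lambda_{i,j}\le\rho_i$, with equality exactly when $(i,j)$ is tight.
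\item[(b)] If $(i,j)$ is tight, then $\rho_j\ge\rho_i$. If $\rho_i=\rho_j$, then $(i,j)$ is tight exactly when $q_{i,j}=\rho_i^2$.
\item[(c)] We have $\rho_i\ge\mu_i$, strictly if $q_{i,j}=\mu_i^2$, $\epsilon_j<1$ and $\mu_j>\mu_i$. Also $\max_k\rho_k=\max_k\mu_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Equation \eqref{eq:rho} gives
\begin{equation}\label{eq:ineq}
\rho_i(\rho_i-\delta_j\rho_j)\ge\epsilon_jq_{i,j},\quad\text{with equality exactly when $(i,j)$ is tight.}
\end{equation}
The characteristic polynomial of $M_{i,j}$ is increasing to the right of $\max\{\delta_i\rho_i,\delta_j\rho_j\}$, where both $\rho_i$ and $\lambda_{i,j}$ lie. Its value at $\rho_i$ is $\epsilon_i[\rho_i(\rho_i-\delta_j\rho_j)-\epsilon_jq_{i,j}]$. This proves (a). For a tight pair we get $\rho_i=\lambda_{j,i}\le\rho_j$, and the rest of (b) follows from \eqref{eq:ineq}.

If $\rho_i\le\rho_j$, then \eqref{eq:ineq} gives $\epsilon_jq_{i,j}\le\epsilon_j\rho_i^2$. By symmetry, $q_{i,j}\le\min\{\rho_i,\rho_j\}^2$ for all partners, so $\rho_i\ge\mu_i$. Strictness in (c) follows from $\rho_i^2\ge\delta_j\mu_i\mu_j+\epsilon_j\mu_i^2$. For the last claim, apply (b) to a tight pair of a player of maximum rate.
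\end{proof}

Let $\hat x_i(t)=x_i(t)/\rho_i^t$. For a tight pair $(i,j)$, put
\[
\beta=\beta_{i,j}=1-\frac{\delta_j\rho_j}{\rho_i}=\frac{\epsilon_jq_{i,j}}{\rho_i^2}\in(0,\epsilon_j],\qquad
\hat y_{j,i}(t)=y_{j,i}(t)\Bigl(\frac{\rho_j}{\rho_i}\Bigr)^t,
\]
and define the potential
\[
F_{i,j}(t)=\hat x_i(t)\,\hat x_j(t)\,y_{i,j}(t)^{1/\epsilon_i}\,\hat y_{j,i}(t)^{1/\beta}.
\]
For $\alpha\in(0,1]$, let $\psi_\alpha(u)=\frac1\alpha\log(\alpha e^u+1-\alpha)-u$. This function is non-negative by concavity of the logarithm. For $\alpha<1$ it is strictly convex and vanishes only at $0$.

\begin{lemma}\label{lem:potential}
Let $(i,j)$ be tight. Set $u=\log\frac{r_{i,j}}{g_i}$ and $u^*=\log\frac{r_{j,i}\,\rho_i\rho_j}{g_j\,q_{i,j}}$. Then
\[
u+u^*=\log\frac{\rho_i\rho_j}{g_ig_j}\qquad\text{and}\qquad
\log\frac{F_{i,j}(t+1)}{F_{i,j}(t)}=\psi_{\epsilon_i}(u)+\psi_\beta(u^*)\ge0 .
\]
\end{lemma}
\begin{proof}
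The first identity follows from $r_{i,j}r_{j,i}=q_{i,j}$. It says that $\hat x_i\hat x_j$ is multiplied by $e^{-u-u^*}$ in round $t$. By \eqref{eq:z}, $y_{i,j}$ is multiplied by $\epsilon_ie^u+1-\epsilon_i$, and $\hat y_{j,i}$ is multiplied by
\[
\frac{\rho_j}{\rho_i}\Bigl(\frac{\epsilon_jq_{i,j}}{\rho_i\rho_j}e^{u^*}+\delta_j\Bigr)=\beta e^{u^*}+1-\beta.\qedhere
\]
\end{proof}

Next we compare the potential with $N_i(t)=\hat x_i(t)\hat x_i(t+1)$.

\begin{lemma}\label{lem:transfer}
Let $(i,j)$ be tight. If $\rho_j>\rho_i$, assume $N_j(t)\gtrsim1$. Then $N_i(t+1)\gtrsim F_{i,j}(t)^\gamma$ for some constant $\gamma>0$.
\end{lemma}
\begin{proof}
We have $x_i(t+1)\ge v_{i,j}y_{j,i}(t)x_j(t)$ and, by \eqref{eq:z},
\[
x_i(t+2)\ge v_{i,j}z_{j,i}(t+1)=\epsilon_jq_{i,j}\,y_{i,j}(t)x_i(t)+\delta_jv_{i,j}\,y_{j,i}(t)x_j(t+1).
\]
Multiplying these inequalities and normalizing gives
\begin{equation}\label{eq:N}
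N_i(t+1)\gtrsim\hat x_i\hat x_j\,y_{i,j}\,\hat y_{j,i}+\delta_j\,\hat y_{j,i}^{\,2}\,N_j(t).
\end{equation}
Since $y_{i,j}\le1$, the first term yields $F_{i,j}(t)\lesssim N_i(t+1)\,\hat y_{j,i}^{\,1/\beta-1}$. If $\rho_j=\rho_i$ then $\hat y_{j,i}\le1$, and if $\delta_j=0$ then $\beta=1$. In both cases we can take $\gamma=1$. Otherwise the second term of \eqref{eq:N} gives $\hat y_{j,i}\lesssim N_i(t+1)^{1/2}$, and we can take $\gamma=2\beta/(1+\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part (a).} Treat the players in order of decreasing rate. Each player $i$ has a tight pair $(i,j)$, and $\rho_j\ge\rho_i$. Lemmas~\ref{lem:potential} and~\ref{lem:transfer} give $N_i(t+1)\gtrsim F_{i,j}(0)^\gamma>0$.

\textbf{Part (b).} We construct a trajectory for $t\ge t_0$, with $t_0$ large, and use its state at time $t_0$ as the start. Choose $\tau_0\in(0,1)$ larger than all $\delta_i$ and all ratios $\lambda_{i,j}/\rho_i$ of non-tight pairs. If player $i$ values the goods of some non-partners, let it split the fraction $\tau_0^{t_0}$ evenly among them at time $t_0$. The total fraction $\omega_i(t)$ that $i$ gives to non-partners is then a known sequence with $0\le\omega_i(t)\le\tau_0^t$.

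For partners, put $\zeta_{i,j}(t)=z_{i,j}(t)/\lambda_{i,j}^t$. The dynamic becomes $\zeta(t+1)=\Phi_t(\zeta(t))$, where
\[
\Phi_t(\zeta)_{i,j}=\frac{\epsilon_iv_{i,j}\zeta_{j,i}+\delta_ig_i\zeta_{i,j}}{\lambda_{i,j}},\qquad
g_i=(1-\omega_i(t))\frac{\sum_{k\sim i}v_{i,k}\zeta_{k,i}(\lambda_{i,k}/\rho_i)^t}{\sum_{k\sim i}\zeta_{i,k}(\lambda_{i,k}/\rho_i)^t}.
\]
Let $\Phi$ be the limiting map, in which $\omega_i=0$ and only tight pairs $(i,k)$ remain in the sums. For each pair of partners, choose a positive Perron vector $(\zeta^*_{i,j},\zeta^*_{j,i})$ of $M_{i,j}$; its two entries agree if $i=j$. For tight $(i,k)$, the first row of the eigenvector equation says $v_{i,k}\zeta^*_{k,i}=\rho_i\zeta^*_{i,k}$. So the limiting map has $g_i=\rho_i$ at $\zeta^*$, and $\Phi(\zeta^*)=\zeta^*$.

Let $J=D\Phi(\zeta^*)$ and $R_t(f)=\Phi_t(\zeta^*+f)-\zeta^*-Jf$. Pick $\tau\in(\tau_0,1)$ that is not the modulus of an eigenvalue of $J$. Near $\zeta^*$ we have $\Phi_t=\Phi+O(\tau_0^t)$ in the $C^1$ norm, uniformly in $t_0$. Hence $R_t(0)=O(\tau_0^t)$, and $R_t$ has Lipschitz constant $O(\tau^t)$ on the ball of radius $\tau^t$.

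Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $J$ for the eigenvalues of modulus below and above $\tau$. On sequences with the norm $\sup_{t\ge t_0}\tau^{-t}|f(t)|$, consider the equation
\[
f(t)=\sum_{s=t_0}^{t-1}J^{t-1-s}\Pi_-R_s(f(s))-\sum_{s\ge t}J^{t-1-s}\Pi_+R_s(f(s)),
\]
where negative powers of $J$ are taken on the range of $\Pi_+$. The series $\sum_{k\ge0}\tau^{-k}\|J^k\Pi_-\|$ and $\sum_{k\ge1}\tau^k\|J^{-k}\Pi_+\|$ converge. So the right-hand side has Lipschitz constant $O(\tau^{t_0})$ on the unit ball, and has norm $O((\tau_0/\tau)^{t_0})$ at $f=0$. For large $t_0$ it is a contraction of the unit ball.

Its fixed point satisfies $f(t+1)=Jf(t)+R_t(f(t))$. Thus $\zeta^*+f(t)$ is a positive trajectory converging to $\zeta^*$. The fortunes are $x_i=\sum_{k\sim i}z_{i,k}/(1-\omega_i)$, so $\hat x_i(t)\to\sum_{k:(i,k)\text{ tight}}\zeta^*_{i,k}>0$.
\end{proof}

\section{Exact Rates of Growth}\label{sec:exact}

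Until the end of the proof of Theorem~\ref{thm:exact}, assume that all speeds are less than $1$ and that \eqref{eq:C} holds. Fix one of the rates, $\rho$, and let
\[
S=\{j:\rho_j>\rho\},\qquad L=\{i:\rho_i=\rho\},\qquad \mathcal T=\{(i,j)\text{ tight}: i\in L\}.
\]
Put $\Delta(t)=\max_{j\in S}|g_j(t)-\rho_j|$, with $\Delta=0$ if $S$ is empty.

For $k\notin S$, let $p_k$ be the maximum of $\prod_\ell(v_{k_{\ell+1},k_\ell}/\rho)$ over all walks $k=k_0\sim k_1\sim\cdots$ that avoid $S$, including the empty walk. By \eqref{eq:C}, deleting a cycle from a walk does not decrease this product, so the maximum exists. These standard longest-walk prices satisfy
\begin{equation}\label{eq:prices}
p_k\ge1\quad\text{and}\quad p_iv_{i,k}\le\rho\,p_k\qquad\text{for all partners }i,k\notin S.
\end{equation}

\begin{lemma}\label{lem:upper}
Every $i\notin S$ satisfies $x_i(t)\lesssim\prod_{s<t}(\rho+\Delta(s))$.
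\end{lemma}
\begin{proof}
We value the goods held outside $S$ together with the deliveries coming from $S$:
\[
\Psi(t)=\sum_{i\notin S}p_i\Bigl(x_i(t)+\sum_{j\in S,\,j\sim i}\frac{v_{i,j}z_{j,i}(t)}{\rho-\delta_j\rho_j}\Bigr).
\]
Since $\rho\ge\rho_i$, inequality \eqref{eq:ineq} shows that the denominators are positive and that $\epsilon_jq_{i,j}\le\rho(\rho-\delta_j\rho_j)$. By \eqref{eq:z}, with sums over partners,
\[
\Psi(t+1)=\sum_{i,k\notin S}p_iv_{i,k}z_{k,i}+\sum_{i\notin S,\,j\in S}\frac{p_i\epsilon_jq_{i,j}z_{i,j}}{\rho-\delta_j\rho_j}+\sum_{i\notin S,\,j\in S}\bigl(\rho+\delta_j(g_j-\rho_j)\bigr)\frac{p_iv_{i,j}z_{j,i}}{\rho-\delta_j\rho_j}.
\]
By \eqref{eq:prices}, the first two sums together are at most $\rho\sum_{k\notin S}p_kx_k$. So $\Psi(t+1)\le(\rho+\Delta(t))\Psi(t)$.
\end{proof}

\begin{lemma}\label{lem:converge}
Suppose $\Delta(t)$ decays exponentially. Then $\hat x_i\asymp1$ for all $i\in L$. If moreover no team in $L$ is periodic, then:
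\begin{enumerate}
\item[(a)] for $(i,j)\in\mathcal T$, we have $y_{i,j}\asymp1$, $g_i\to\rho$ and $r_{i,j}\to\rho$;
\item[(b)] for $i\in L$ and $(i,k)\notin\mathcal T$, both $y_{i,k}$ and $v_{i,k}z_{k,i}/x_i$ decay exponentially.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i\in L$, Lemma~\ref{lem:upper} gives $\hat x_i\lesssim1$, and then Theorem~\ref{thm:main}(a) gives $\hat x_i\asymp1$. The hypothesis on $\Delta$ gives $\hat x_j\asymp1$ for $j\in S$.

(a) Let $(i,j)\in\mathcal T$. Then $\hat y_{j,i}\lesssim\hat x_i(t+1)/\hat x_j(t)\lesssim1$, so every factor of $F_{i,j}$ is bounded above. Since $F_{i,j}$ is non-decreasing, $y_{i,j}\asymp1$ and $F_{i,j}$ converges. As $\epsilon_i,\beta<1$, Lemma~\ref{lem:potential} forces $u,u^*\to0$. Hence $r_{i,j}/g_i\to1$ and $g_ig_j\to\rho_i\rho_j$.

Each team in $L$ contains a player $i$ that has a tight pair into $S$ or lies on an odd closed walk in the team. In the first case $g_i\to\rho$ directly. In the second case, alternately multiplying and dividing the products $g_kg_\ell$ along the walk gives $g_i^2\to\rho^2$. Convergence then spreads along the edges of the team.

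(b) The claim is clear for non-partners, so let $k\sim i$. If $k\in L\cup S$, then $(z_{i,k},z_{k,i})$ is multiplied by matrices that converge to $M_{i,k}$, whose spectral radius is less than $\rho$. Otherwise, apply Lemma~\ref{lem:upper} to the next lower rate $\rho'$. Its function $\Delta$ tends to zero by (a), so $x_k(t)\le(\rho'+o(1))^t$. The claim follows from $z_{k,i}(t)\le x_k(t)$ and $z_{i,k}(t)\le x_k(t+1)/v_{k,i}$.
\end{proof}

To pass to the next rate we need a speed of convergence. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:exp}
If $\Delta(t)$ decays exponentially and no team in $L$ is periodic, then $g_i-\rho$ and $r_{i,j}-\rho$ decay exponentially for all $(i,j)\in\mathcal T$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
At the highest rate, $\Delta=0$. By Lemma~\ref{lem:exp} and induction, $\Delta$ decays exponentially at every rate that has no periodic team above it. Part (a) now follows from Lemma~\ref{lem:converge}. In the setting of part (b), Lemma~\ref{lem:exp} and \eqref{eq:z} show that $\hat x_i(t+1)/\hat x_i(t)$ tends to $1$ exponentially fast, as does $y_{i,j}(t+1)/y_{i,j}(t)$ for tight $(i,j)$. So these quantities have positive limits. The other fractions vanish by Lemma~\ref{lem:converge}(b).
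\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In both cases each cycle has the same product in both directions, so \eqref{eq:C} holds. Every player has a tight pair, so a periodic team contains an edge between distinct players $i,j$. If $n=2$, such a team is the whole market, and no player has a lower rate. For common values, $\nu_i\nu_j=\rho_i^2$ and $\nu_i,\nu_j\le\rho_i$ force $\nu_i=\rho_i$. This gives a loop, so no team is periodic. Now apply Theorem~\ref{thm:exact}(a).
\end{proof}

A player below a periodic team can profit from the team's oscillation.

\begin{proposition}\label{prop:three}
Let $\vec v=[[0,1,1/8],[1,0,1/8],[1/8,1/8,0]]$ and let all speeds be $1/2$. For a non-empty open set of non-degenerate initial configurations, $N_3(t)$ grows exponentially.
\end{proposition}
\begin{proof}
Here $\rho_1=\rho_2=1>\rho_3$, and $(3,1)$ and $(3,2)$ are tight. Let $m=x_3+z_{1,3}+z_{2,3}$. Take any start in which $|x_1(0)-4|$, $|x_2(0)-3|$ and $m(0)$ are less than $0.01$. Both $|x_1(t+1)-x_2(t)|$ and $|x_2(t+1)-x_1(t)|$ are at most $m(t)$. Also, \eqref{eq:z} gives $m(t+1)\le\frac78m(t)$ whenever $g_1,g_2\le\frac32$. By induction, $(x_1,x_2)$ is within $0.09$ of $(4,3)$ in each coordinate at even times, and of $(3,4)$ at odd times.

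Thus $|\log(g_1/g_2)|\ge0.4$ at all times. By the first identity of Lemma~\ref{lem:potential}, one of the four numbers $u,u^*$ belonging to the pairs $(3,1)$ and $(3,2)$ has absolute value at least $0.1$. So $F_{3,1}F_{3,2}$ grows exponentially, and Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\section{Volatile Markets}\label{sec:volatile}

To prove Theorem~\ref{thm:volatile}, we first choose the fortunes and then find a market that produces them. In this section \emph{periodic} means having period $100$, and $\av f$ is the mean of a periodic sequence $f$. For $\epsilon<1$, let
\[
K_\epsilon[f](t)=\frac{\sum_{k=0}^{99}(1-\epsilon)^kf(t-1-k)}{\sum_{k=0}^{99}(1-\epsilon)^k}.
\]
This is a doubly stochastic matrix with positive entries that depends smoothly on $\epsilon$. The sequence $y=K_\epsilon[f]$ satisfies $y(t+1)=\epsilon f(t)+(1-\epsilon)y(t)$, and $K_0[f]=\av f$.

Suppose we are given a loopless graph $\sim$, numbers $\epsilon_i<1$, and positive sequences $x_i(t)$ such that $x_ix_j$ and
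\[
D_{i,j}(t)=x_j(t)/x_i(t+1)
\]
are periodic whenever $i\sim j$. Regard $D_{i,j}$ as a diagonal matrix and apply the Perron--Frobenius theorem to $K_{\epsilon_i}D_{i,j}K_{\epsilon_j}D_{j,i}$. We obtain unique positive periodic sequences $\bar y_{i,j}$ of mean $1$ such that, for all $i\sim j$,
\begin{equation}\label{eq:perron}
K_{\epsilon_i}[P_{i,j}]=\av{P_{i,j}}\,\bar y_{i,j},\qquad\text{where }P_{i,j}=D_{i,j}\,\bar y_{j,i}.
\end{equation}
They depend smoothly on the data. If $\epsilon_i=0$, then $\bar y_{i,j}=1$. Given weights $W_{i,j}$, call player $i$ \emph{balanced} if $\sum_{j\sim i}W_{i,j}P_{i,j}(t)$ is constant in $t$.

\begin{lemma}\label{lem:realize}
Suppose all speeds lie in $(0,1)$, all weights are positive, and all players are balanced. Then there is a market with partner graph $\sim$ and a non-degenerate start from which the fortunes are $x_i(t)$. For $i\sim j$ it has $q_{i,j}=1/(\av{P_{i,j}}\av{P_{j,i}})$, and $q_{i,j}<1$ unless $x_i(t+2)/x_i(t)$ is constant.
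\end{lemma}
\begin{proof}
Scale the weights so that $\sum_jW_{i,j}P_{i,j}=1$ for each $i$. For $i\sim j$, set
\[
y_{i,j}=K_{\epsilon_i}[W_{i,j}P_{i,j}]=W_{i,j}\av{P_{i,j}}\bar y_{i,j},\qquad v_{i,j}=\frac{W_{i,j}}{W_{j,i}\av{P_{j,i}}},
\]
and set $y_{i,j}=v_{i,j}=0$ otherwise. Then $\sum_jy_{i,j}=1$ and $v_{i,j}y_{j,i}(t)x_j(t)/x_i(t+1)=W_{i,j}P_{i,j}(t)$. So both equations of the dynamic hold.

By Jensen's inequality, $\av{\log K_\epsilon[f]}\ge\av{\log f}$, with equality only for constant $f$. Hence \eqref{eq:perron} gives
\[
\log\av{P_{i,j}}+\av{\log\bar y_{i,j}}\ge\av{\log D_{i,j}}+\av{\log\bar y_{j,i}}.
\]
Add the same inequality for $(j,i)$. Since $x_ix_j$ is periodic, $\av{\log(D_{i,j}D_{j,i})}=0$, and we get $q_{i,j}\le1$. In case of equality, $P_{i,j}$ and $P_{j,i}$ are constant. Then so are $\bar y_{i,j}$, $\bar y_{j,i}$, $D_{i,j}$, $D_{j,i}$, and finally $x_i(t)/x_i(t+2)=D_{j,i}(t)D_{i,j}(t+1)$.
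\end{proof}

\paragraph{Travelling waves.} The players come in families. A family $\mathsf X$ consists of players $\mathsf X_k$, $k\in\mathbb Z_{100}$, and has a positive periodic profile $X$. Two players, from the same family or not, are partners exactly when their indices have opposite parity. For a real \emph{drift} $\kappa$ shared by all families, the fortune of $\mathsf X_k$ is
\begin{equation}\label{eq:wave}
X(t+k)\exp\bigl(\kappa t(-1)^{t+k}\bigr).
\end{equation}
From now on $m$ ranges over the odd residues modulo $100$, and $E(t)=e^{\kappa(-1)^t}$. For $i=\mathsf X_0$ and $j=\mathsf Y_m$, the product $x_ix_j$ is periodic and
\begin{equation}\label{eq:D}
D_{i,j}(t)=E(t)\frac{Y(t+m)}{X(t+1)},\qquad D_{j,i}(t)=\frac{X(t)}{E(t)\,Y(t+m+1)}.
\end{equation}
Adding $k$ to both indices replaces $t$ by $t+k$ in \eqref{eq:D}. Our speeds will depend only on the family, and our weights only on the two families and the difference of the indices. So it suffices to balance the player of index $0$ in each family.

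We begin with two families and a small parameter $\sigma$.
\begin{itemize}
\item Player $\mathsf X_k$ has speed $\sigma$. It puts weight $A_m$ on $\mathsf X_{k+m}$ and weight $1$ on $\mathsf U_{k-25}$.
\item Player $\mathsf U_k$ has speed $1/2$. It puts weight $1$ on $\mathsf X_{k+1}$.
\item All other weights between partners equal $\sigma$.
\end{itemize}
Let $G=(G_X,G_U)$ be the two sums $\sum_jW_{i,j}P_{i,j}$ for $i=\mathsf X_0$ and $i=\mathsf U_0$, taken modulo constant sequences. We must solve $G=0$. The map $G$ is smooth in $(X,U,\kappa,A,\sigma)$ and vanishes whenever $X=U=1$ and $\kappa=0$.

Take $\sigma=0$, $X=1+\xi$ and $U=1+u$, where $\xi$ and $u$ have mean zero. By \eqref{eq:perron} and \eqref{eq:D}, the terms of first order in $(\xi,u,\kappa)$ are
\begin{align*}
G_U:\quad&\kappa(-1)^t+\xi(t+1)-u(t+1),\\
G_X:\quad&\sum_mA_m\bigl[\kappa(-1)^t+\xi(t+m)-\xi(t+1)\bigr]+\kappa(-1)^t+u(t-25)-\xi(t+1)\\
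&\qquad+K_{1/2}\bigl[\xi-u(\cdot-24)-\kappa(-1)^{(\cdot)}\bigr](t).
\end{align*}
The first expression vanishes exactly when $u(t)=\xi(t)-\kappa(-1)^t$. Substitute this into the second. For $w^{100}=1$, the operator $K_{1/2}$ multiplies the sequence $w^t$ by $1/(2w-1)$. So the resulting linear map acts by
\begin{equation}\label{eq:linear}
\kappa\mapsto\kappa\Bigl(2+\sum_mA_m\Bigr)(-1)^t,\qquad \xi(t)=w^t\mapsto\chi(w)\,w^{t+1},
\end{equation}
where
\[
\chi(w)=\sum_mA_m(w^{m-1}-1)+c(w),\qquad c(w)=\frac{(w-1)(w^{-25}-2w-1)}{w(2w-1)}.
\]
Let $\theta=2\pi/100$ and $s=e^{\mathrm i\theta}$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:symbol}
There are weights $A_m=A_m^0>0$ for which $\chi(s)=0$, while $\chi(w)\ne0$ for every $w\notin\{1,-1,s,\bar s\}$ with $w^{100}=1$.
\end{lemma}

Let $\mathcal H$ be the space of real periodic sequences with no Fourier component at $1,-1,s,\bar s$. For an amplitude $\eta$ and a phase $\phi$, substitute
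\begin{equation}\label{eq:ansatz}
X=1+\eta\bigl(\cos(\theta t+\phi)+h\bigr),\quad U=1+\eta u,\quad\kappa=\eta\kappa',\quad A_m=A_m^0+\re(\alpha s^{1-m}).
\end{equation}
The unknowns are $h\in\mathcal H$, $\alpha\in\mathbb C$, $\kappa'\in\mathbb R$, and a sequence $u$ of mean zero.

\begin{lemma}\label{lem:wave}
For all sufficiently small $\eta>0$ and $\sigma\ge0$, there is a phase $\phi$ for which $G=0$ has a solution of the form \eqref{eq:ansatz} with $\kappa=0$. As $(\eta,\sigma)\to0$, the quantities $h$, $\alpha$ and $u-\cos(\theta t+\phi)$ tend to zero. At this solution, the Jacobian of $G/\eta$ with respect to $(h,\alpha,\kappa',u)$ is invertible.
\end{lemma}
\begin{proof}
Since $G$ vanishes at $\eta=0$, the quotient $G/\eta$ extends smoothly to $\eta=0$. At $\eta=\sigma=0$ it is given by the first order terms above. By Lemma~\ref{lem:symbol}, it vanishes there at $h=0$, $\alpha=0$, $\kappa'=0$, $u=\cos(\theta t+\phi)$.

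To see that the Jacobian at this point is invertible, eliminate $u$ using $G_U$ and apply \eqref{eq:linear}. The variable $h$ is mapped bijectively onto $\mathcal H$, and $\kappa'$ onto the multiples of $(-1)^t$. The variable $\alpha$ adds $25\alpha$ to $\chi(s)$, so it is mapped to $\re(25\alpha e^{\mathrm i\phi}s^{t+1})$. These three images are complementary and span all sequences modulo constants.

By the implicit function theorem and compactness of the circle of phases, for small $(\eta,\sigma)$ there is a locally unique solution for every $\phi$. It is continuous in $(\eta,\sigma,\phi)$ and has invertible Jacobian. By \eqref{eq:D}, replacing $(X,U,\kappa)$ by $(X(\cdot+1),U(\cdot+1),-\kappa)$ maps solutions to solutions. Uniqueness gives $\kappa(\phi+\theta)=-\kappa(\phi)$, so $\kappa$ vanishes at some phase.
\end{proof}

\paragraph{Separating even and odd rounds.} To obtain a non-zero drift we add two more families. Player $\mathsf V_k$ has speed $1/2$ and puts weight $B_m$ on $\mathsf X_{k+m}$. Player $\mathsf Z_k$ has speed $\sigma$ and puts weight $1$ on each $\mathsf X_{k+m}$. Player $\mathsf X_k$ puts weight $b$ on $\mathsf V_{k+1}$. All other new weights equal $\sigma$. The proof of the next lemma is in the appendix.

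\begin{lemma}\label{lem:drift}
There are $B_m>0$ and $b>0$ with the following property. For all small $\sigma\ge0$, the four families are balanced by positive profiles, positive weights $A_m$ and a drift $\kappa\ne0$, all depending continuously on $\sigma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:volatile}]
Multiplying $\vec v$ by $\lambda>0$ leaves the fractions unchanged and multiplies $x_i(t)$ by $\lambda^t$.

\textbf{Part (a).} Take the solution of Lemma~\ref{lem:wave} with small $\eta,\sigma>0$. Its profiles and weights are positive. The fortunes \eqref{eq:wave} are periodic, and none has period two, because $X$ and $U$ have non-zero Fourier components at $s$. Lemma~\ref{lem:realize} gives a market with $200$ players and all $q_{i,j}<1$. Multiply $\vec v$ by any $\lambda>1$ with $\lambda^2\max_{i,j} q_{i,j}<1$.

\textbf{Part (b).} Take the solution of Lemma~\ref{lem:drift}, and let $i=\mathsf Z_0$ and $j=\mathsf Z_1$. At $\sigma=0$, the balance of $\mathsf Z_0$ says that $Z(t+1)$ is proportional to $E(t)\sum_mX(t+m)$. So $Z$ has period two, and \eqref{eq:D} gives $P_{i,j}=E$ and $P_{j,i}=1/E$. Therefore
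\[
\frac1{\av{P_{i,j}}\av{P_{j,i}}}=\frac1{\cosh^2\kappa}>e^{-2|\kappa|}.
\]
By continuity, for small $\sigma>0$ Lemma~\ref{lem:realize} gives a market with $400$ players and $q_{i,j}>e^{-2|\kappa|}$. Multiply $\vec v$ by a number $\lambda$ with $q_{i,j}^{-1/2}<\lambda<e^{|\kappa|}$. Then $\mu_i>1$. By \eqref{eq:wave}, however, $x_i(t)\asymp(\lambda e^{-|\kappa|})^t$ on the rounds of one parity. Starting one round later if necessary makes these the even rounds.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Inertia and volatility.} In \eqref{eq:rho}, the term for partner $j$ involves the speed of $j$. A player's guarantee therefore comes from the patience of its richer partners. By Lemma~\ref{lem:rates}(c), this spreads growth through the network but does not raise the highest guaranteed rate. Volatility can push the whole economy beyond that rate. In the market of Theorem~\ref{thm:volatile}(a), all fortunes grow from one start, while by Theorem~\ref{thm:main}(b) they all vanish from another. So in general the market and the speeds do not even determine whether the economy survives.

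\paragraph{Open questions.} Theorem~\ref{thm:volatile} uses two speeds and particular initial configurations, and we have not shown that its trajectories are stable. Can either phenomenon occur from an open set of starts, or when all players have the same speed? The excess growth in our construction is small. Can the growth rate of an economy exceed $\max_i\mu_i$ by an arbitrarily large factor? Finally, it would be interesting to compute the growth of the players below a periodic team in terms of the amplitude of its oscillation.

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
For $(i,j)\in\mathcal T$, let $d_{i,j}=\log(r_{i,j}/\rho)$. By Lemma~\ref{lem:converge}, $d\to0$. The vector $d$ lies in the space of real vectors indexed by $\mathcal T$ with $d_{j,i}=-d_{i,j}$ for $i,j\in L$; in particular it vanishes on loops. We show that its linearized update is a strict contraction in a slowly varying norm. Throughout, $\tau$ denotes a suitable constant less than $1$.

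\textbf{The weights.} If $(i,j)\in\mathcal T$ and $j\in L$, then $q_{i,j}=\rho^2$, so \eqref{eq:prices} holds with equality in both directions. Hence $p_iz_{i,j}/(p_jz_{j,i})=\rho/r_{i,j}\to1$. Define
\[
c_{i,j}(t)=\rho^{-t}\sqrt{p_ip_jz_{i,j}z_{j,i}}\quad(j\in L),\qquad c_{i,j}(t)=\rho^{-t}p_iz_{i,j}\quad(j\in S).
\]
These weights are symmetric on $L$. By Lemma~\ref{lem:converge} and \eqref{eq:z}, we have $c_{i,j}\asymp1$, $c_{i,j}(t+1)/c_{i,j}(t)\to1$, and $y_{i,j}=c_{i,j}/\sum_kc_{i,k}+o(1)$. Here and below, sums run over pairs in $\mathcal T$. Put $\bar d_i=\sum_jc_{i,j}d_{i,j}/\sum_jc_{i,j}$. Lemma~\ref{lem:converge}(b) gives
\begin{equation}\label{eq:g}
g_i/\rho-1=\sum_jy_{i,j}\bigl(e^{d_{i,j}}-1\bigr)+O(\tau^t)=\bar d_i+o(|d|)+O(\tau^t).
\end{equation}

\textbf{The linearization.} By \eqref{eq:z},
\[
r_{i,j}(t+1)=r_{i,j}\,\frac{\epsilon_jr_{j,i}+\delta_jg_j}{\epsilon_ir_{i,j}+\delta_ig_i}.
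\]
For $j\in S$, the numerator equals $\rho(\beta_{i,j}e^{-d_{i,j}}+1-\beta_{i,j})+O(\tau^t)$. Taking logarithms and using \eqref{eq:g}, we obtain $d(t+1)=(Q-I)d+o(|d|)+O(\tau^t)$, where
\[
(Qd)_{i,j}=\begin{cases}\delta_i(d_{i,j}-\bar d_i)-\delta_j(d_{j,i}-\bar d_j)&\text{if }j\in L,\\[2pt]
\delta_i(d_{i,j}-\bar d_i)+(1-\beta_{i,j})d_{i,j}&\text{if }j\in S.\end{cases}
\]

\textbf{The contraction.} Use the inner product $(d,f)_t=\sum c_{i,j}(t)d_{i,j}f_{i,j}$, in which each unordered pair is counted once. Then
\[
(Qd,f)_t=\sum_{(i,j)\in\mathcal T}\delta_ic_{i,j}(d_{i,j}-\bar d_i)(f_{i,j}-\bar f_i)+\sum_{(i,j)\in\mathcal T,\ j\in S}(1-\beta_{i,j})c_{i,j}d_{i,j}f_{i,j}.
\]
So $Q$ is self-adjoint and positive semidefinite. A variance is at most the second moment, and $\delta_i+\delta_j$ and $\delta_i+1-\beta_{i,j}$ are less than $2$. Hence all eigenvalues of $Q$ are less than $2$.

Suppose $(Qd,d)_t=0$. Since $\delta_i>0$ and $\beta_{i,j}<1$, we have $d_{i,j}=\bar d_i$ on $\mathcal T$, and $d_{i,j}=0$ for $j\in S$. So $\bar d_i=-\bar d_j$ along every edge of a team, and $\bar d_i=0$ if $i$ has a tight pair into $S$. As no team in $L$ is periodic, $d=0$.

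Thus $Q-I$ has norm less than $1$. The weights stay in a compact set of positive vectors, so this norm is at most a constant $\gamma<1$. They also vary slowly, so
\[
\|d(t+1)\|_{t+1}\le(\gamma+o(1))\|d(t)\|_t+O(\tau^t).
\]
Hence $d$ decays exponentially, and by \eqref{eq:g} so does $g_i-\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:symbol}]
We have $\theta=3.6^\circ$ and $s^{-25}=-\mathrm i$. The three factors of $c(s)$ satisfy
\[
\arg(s-1)=91.8^\circ,\quad\arg\bigl(-(1+\mathrm i+2s)\bigr)\in(-162^\circ,-135^\circ),\quad\arg\bigl(s(2s-1)\bigr)\in(0^\circ,10.8^\circ).
\]
For the second, note that $1+\mathrm i+2s$ has real part in $(2,3)$ and imaginary part in $(1,2)$, and that $\arctan\frac13>18^\circ$. For the third, note that $(2s-1)/s^2$ has imaginary part $2\sin\theta(\cos\theta-1)<0$. It follows that $\arg(-c(s))\in(99^\circ,137^\circ)$.

The numbers $s^{m-1}-1$ generate the cone of arguments $[93.6^\circ,266.4^\circ]$. The number $-c(s)$ lies in its interior, so it is a combination of all the generators with positive coefficients $A_m$. This gives $\chi(s)=0$.

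Each $m-1$ is even, so $\chi(-s)=c(-s)-c(s)$. Now $|c(s)|\le4\theta<0.26$, while
\[
|c(-s)|=\frac{|s+1|\,|\mathrm i+2s-1|}{|2s+1|}\ge\frac{1.9}{3}>0.6 .
\]
Hence $\chi(-s)\neq0$, and by conjugation $\chi(-\bar s)\ne0$.

The remaining roots have $w^2\notin\{1,s^2,\bar s^2\}$. For such a root, adding $a\re(w^{1-m})$ to each $A_m$ changes $\chi$ only at $\pm w$ and $\pm\bar w$, and there by a non-zero multiple of $a$. Small changes of this kind remove all unwanted zeros and keep the weights positive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Take the solution of Lemma~\ref{lem:wave} for $\sigma=0$ and a small $\eta>0$ to be chosen, and keep its phase $\phi$ fixed. The unknowns are now $(h,\alpha,\kappa',u)$ together with profiles $V$ and $Z$ of mean $1$.

At $b=\sigma=0$, the equations for $\mathsf X$ and $\mathsf U$ do not involve $V$ or $Z$. The other two equations are solved by taking $V$ and $Z$ proportional to
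\[
V_B(t)=\sum_mB_mX(t+m-1)\qquad\text{and}\qquad\sum_mX(t+m-1).
\]
The derivative of the equation for $\mathsf V$ in a direction $\dot V$ is a non-zero multiple of $\dot V(t+1)/V(t+1)$. For $\dot V$ of mean zero, this is constant only if $\dot V=0$. The same holds for $\mathsf Z$. So for any positive $B$ the full Jacobian is block triangular and invertible, and the solution continues smoothly to small $(b,\sigma)$. It remains to choose $\eta$ and $B$ so that $\partial\kappa/\partial b\ne0$ at $b=\sigma=0$.

At that point, \eqref{eq:perron} and \eqref{eq:D} show that $P_{\mathsf X_0,\mathsf V_1}$ is a positive multiple of $R(X,V_B)$, where
\[
R(X,V)(t)=\frac{V(t+1)}{X(t+1)}\,K_{1/2}\Bigl[\frac{X}{V(\cdot+2)}\Bigr](t).
\]
Let $\mathcal J_\eta$ be the Jacobian in Lemma~\ref{lem:wave}, and let $\ell_\eta(f)$ be the $\kappa'$-coordinate of $\mathcal J_\eta^{-1}(f,0)$. Differentiating $G+b\,(P_{\mathsf X_0,\mathsf V_1},0)=0$ gives $\partial\kappa/\partial b=-\ell_\eta(P_{\mathsf X_0,\mathsf V_1})$. So we need $\ell_\eta(R(X,V_B))\ne0$. By \eqref{eq:linear}, whatever the phases,
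\[
\lim_{\eta\to0}\ell_\eta(f)=\ell_0(f):=\frac{\av{(-1)^tf(t)}}{2+\sum_mA_m^0}.
\]

Consider the test profile $V^a(t)=1-a\cos\theta t$ with $0<a<1$. Up to a non-zero factor independent of $a$, the number $\ell_0(R(1,V^a))$ equals
\[
\sum_{t=0}^{99}\frac{(-1)^t}{V^a(t)}\sum_{k=0}^{99}\Bigl(-\frac12\Bigr)^kV^a(t+k).
\]
As $a\uparrow1$, the terms with $t\ne0$ stay bounded. For $t=0$ the denominator tends to zero, while the inner sum tends to
\[
(1-2^{-100})\Bigl(\frac23-\re\frac2{2+s}\Bigr)=(1-2^{-100})\Bigl(\frac23-\frac{4+2\cos\theta}{5+4\cos\theta}\Bigr)\ne0 .
\]
So we can fix $a\in(0,1)$ with $\ell_0(R(1,V^a))\ne0$.

Now take the real, not necessarily positive, coefficients
\[
B_m=\frac1{50}\Bigl(1-\frac{2a}\eta\cos\bigl(\theta(m-1)+\phi\bigr)\Bigr).
\]
By \eqref{eq:ansatz}, $V_B=V^a+O(|h|)$. As $\eta\to0$ we have $h\to0$ and $X\to1$, so $\ell_\eta(R(X,V_B))\ne0$ for small $\eta$. Fix such an $\eta$. Then $B\mapsto\ell_\eta(R(X,V_B))$ is a rational function that is not identically zero. It is therefore non-zero at some $B$ with all entries positive. For this $B$ and a small $b>0$, we have $\kappa\ne0$ at $\sigma=0$, and by continuity for all small $\sigma$.
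\end{proof}

\end{document}
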